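\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\far}{\mathrm{far}}
\newcommand{\Csp}{C_{\rm sp}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}
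\newcommand{\bT}{\mathbf{T}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\AH}{\mathbf{A}_{\H}}
\newcommand{\CH}{\mathbf{C}_{\H}}
\newcommand{\YH}{\mathbf{Y}_{\H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large\bf Computing $\H$-matrix approximants to the inverse of BEM matrices:\\[1mm]
rank bounds for the adaptive arithmetic}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We analyze the $\H$-Cholesky algorithm with adaptive ranks, which truncates intermediate
results by discarding the singular values below one fixed threshold. For Galerkin matrices of
the stabilized hyper-singular operator and of the simple-layer operator on polyhedral surfaces
in $\R^3$, we show that all ranks produced by the algorithm are polylogarithmic, provided that
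those of the input are. The factorization and an approximate inverse are therefore computed in
log-linear complexity. We assume exact arithmetic, a quasiuniform mesh of width $h$, a relative
tolerance $\eps\le c\,h^{1+\theta}$ with any fixed $\theta>0$, and clustering by geometric
bisection of a cube with no edge parallel to a face of the surface. Such a bound does not
follow from the existence of approximants alone. On another cluster tree, we construct sparse
$N\times N$ matrices whose inverses and Cholesky factors have bounded numerical block rank,
while the algorithm with one truncation per block returns a block of rank $N^{1/3}/2$.
\end{abstract}

\section{Introduction}

Hierarchical matrices ($\H$-matrices), \cite{Hac99,GH03,Hac15}, store the dense matrices of
the boundary element method (BEM) as collections of low-rank blocks. They also permit an
approximate block elimination, in which intermediate blocks are truncated by singular value
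decompositions. The resulting $\H$-Cholesky and $\H$-$LU$ factorizations,
\cite{Lin04,Beb05}, are widely used as direct solvers and preconditioners. Usually, the ranks
are not prescribed. In the \emph{adaptive} arithmetic, \cite{Gra01}, one prescribes a threshold
and keeps the singular values above it. The accuracy is then under control, but the cost
depends on ranks that are known only after the computation.

The theoretical support for these methods consists of existence results. Exact inverses and
triangular factors are close to $\H$-matrices of small rank for finite element (FEM) matrices,
\cite{BH03,Beb07,GKLB09,FMP15}, for the simple-layer operator, \cite{FMP16}, and for the
hyper-singular operator, \cite{FMP17}. Later work treats graded meshes, \cite{AFM21}, and
improves the rates, \cite{Ma23}. Faustmann, Melenk, and Praetorius point out in \cite{FMP16}
that such results do not amount to an analysis of the algorithms, and in \cite{FMP15} that the
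cost of the adaptive arithmetic is unclear. The complexity estimates of \cite{GH03,Bor19} take
a bound for the ranks as a hypothesis.

The difficulty is that the algorithm never sees the exact Schur complements. It sees those of
a matrix that has been perturbed by all earlier truncations. Each perturbation may be as large
as the threshold, and the elimination accumulates and amplifies them. Once they exceed the
threshold, the algorithm stores them and the ranks grow. Lowering the threshold does not help,
since the perturbations scale with it.

In the present work, we prove an a priori bound for the computed ranks.
Theorem~\ref{th:main} shows that the adaptive $\H$-Cholesky algorithm has polylogarithmic ranks
and log-linear cost for the three-dimensional BEM matrices of \cite{FMP16,FMP17}, and
Corollary~\ref{cor:inverse} does the same for the inverse. We work in exact arithmetic, on
quasiuniform meshes, and with geometric bisection of a cube in general position. The relative
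tolerance may be any $\eps\le c\,h^{1+\theta}$. Up to the arbitrary exponent $\theta>0$, this is
the whole range in which a perturbation of relative size $\eps$ is certain to preserve positive
definiteness. The result rests on the algebraic Theorem~\ref{th:abstract}, which converts
existence results into rank bounds in terms of one new parameter of the cluster tree, the
junction number. Theorem~\ref{th:counter} shows that the conversion is false without this
parameter, so the growth of ranks described above does occur.

The proof combines two observations. First, a truncation does not enlarge the range of a block.
Hence, the errors committed in the rows of a cluster stay in a fixed low-dimensional space
until the elimination comes close to that cluster. Second, to first order, errors reach later
blocks only through an extension operator from the remaining unknowns to the eliminated ones,
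and this operator has low numerical rank away from the remaining unknowns. One of the two
observations applies to every part of a cluster, except where the cluster touches both earlier
and later unknowns. On a surface, these places are isolated points, and they cost only a
logarithmic factor.

Some related algorithms have been analyzed before. Backward error bounds for block low-rank
$LU$ factorization are proved in \cite{HM22}; they do not bound the ranks. Truncated Newton-type
iterations are treated in \cite{HKT08}, and the propagation of errors in a sparse incomplete
Cholesky factorization with a multiscale ordering in \cite{SSO21}. We do not know of an earlier
bound for the ranks in the adaptive $\H$-Cholesky algorithm with the standard admissibility
condition.

Section~\ref{sec:main} describes the algorithm and states the results. The structure of the
truncation errors is identified in Section~\ref{sec:errors} and used in
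Section~\ref{sec:schur} to approximate the computed Schur complements. Section~\ref{sec:bem}
contains the application to BEM matrices, and Section~\ref{sec:counter} the counterexample.

\medskip
We write $s_1(\bX)\ge s_2(\bX)\ge\dots$ for the singular values of a matrix, continued by zero,
and $\Pi_\omega$ for the coordinate projection onto an index set $\omega$. The symbols $\lesssim$
and $\simeq$ hide constants with the dependencies listed in the theorem being proved.

\section{Main results}\label{sec:main}

\subsection{Notation and setting}

Let $\Gamma$ be the connected boundary of a bounded Lipschitz polyhedron in $\R^3$. Let
$\mathcal T_h$ be a regular, shape regular, quasiuniform triangulation of $\Gamma$ with maximal
element diameter $h$. With the hyper-singular operator $W$ and the simple-layer operator $V$ of
the Laplacian and a fixed $\alpha>0$, we set
\[
\mathbf W^{\rm st}_{ik}=\langle W\psi_k,\psi_i\rangle
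+\alpha\langle\psi_k,1\rangle\langle\psi_i,1\rangle,
\qquad
\mathbf V_{ik}=\langle V\chi_k,\chi_i\rangle .
\]
Here, $(\psi_i)$ is the nodal basis of the continuous piecewise polynomials of fixed degree
$p\ge1$, and the $\chi_i$ are the characteristic functions of the elements. In both cases, the
index set is denoted by $\I=\{1,\dots,N\}$, and $x_i\in\Gamma$ is the node or the barycenter
belonging to $i$. We have $N\simeq h^{-2}$. Both matrices are symmetric positive definite, with
norm $\lesssim1$ and spectral condition number $\lesssim h^{-1}$, see \cite[Ch.~12]{Ste08}.

\begin{definition}[cluster tree and neighbors]\label{def:tree}
A \emph{cluster tree} of depth $L\ge1$ has the root $\I$ on level $0$ and all leaves on level
$L$. Its nodes, the \emph{clusters}, are nonempty intervals of $\I$. Each cluster that is not a
leaf is the disjoint union of its sons; a single son is allowed. A cluster counts among its own
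ancestors and descendants. On each level, we are given a reflexive and symmetric \emph{neighbor}
relation $\sim$ such that, with constants $\Csp,n_{\rm leaf},\nu\in\mathbb N$:
\begin{enumerate}[(T1)]
\item The fathers of neighbors are neighbors.
\item A cluster has at most $\Csp$ sons and at most $\Csp$ neighbors. A leaf has at most
$n_{\rm leaf}$ indices.
\item If $\omega\sim\omega'\sim\omega''$ on a level $\ell\ge\nu$, then the ancestors of $\omega$
and $\omega''$ on level $\ell-\nu$ are neighbors.
\end{enumerate}
For a cluster $\omega$, we put $\omega^<:=\{i\in\I: i<\min\omega\}$ and
$\omega^>:=\{i\in\I:i>\max\omega\}$. The set $\omega^\far$ consists of the indices that lie in no
neighbor of $\omega$.
\end{definition}

Conditions (T2) and (T3) play the role of the sparsity and idempotency constants of
\cite{GH03}. By (T1),
\begin{equation}\label{eq:monotone}
\omega^\far\subset(\omega')^\far\qquad\text{for every descendant $\omega'$ of $\omega$.}
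\end{equation}

\begin{definition}[block partition]
The \emph{far field} $P_\far$ consists of the pairs $(\tau,\sigma)$ of clusters on a common level
that are not neighbors but whose fathers are. Together with the pairs of neighboring leaves, they
form a partition $P$ of $\I\times\I$. A matrix $\bM$ has \emph{blockwise rank $r$} if
$\rank\bM|_{\tau\times\sigma}\le r$ for all $(\tau,\sigma)\in P_\far$.
\end{definition}

\begin{definition}[geometric bisection]\label{def:bisection}
Fix a half-open cube $Q\supset\Gamma$ and $\eta>0$. Bisect $Q$ repeatedly, cycling through its
three directions. The boxes on level $\ell$ have a common diameter $d_\ell\simeq2^{-\ell/3}$.
Stop on a level $L\ge1$ with $12h\le d_L\le C_{\rm leaf}h$, where $C_{\rm leaf}$ is fixed. The
clusters are the nonempty sets $\omega=\{i:x_i\in Q_\omega\}$, where $Q_\omega$ is one of the
boxes. The unknowns are numbered along the tree, with either son first. On level $\ell$,
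\[
\omega\sim\omega'\quad:\Longleftrightarrow\quad d_\ell>\eta\,\dist(Q_\omega,Q_{\omega'}).
\]
The cube is in \emph{general position} if none of its edges is parallel to a face of $\Gamma$.
\end{definition}

Almost every orientation of $Q$ is in general position. The choice affects only the clustering,
not the discretization.

\subsection{The adaptive $\H$-Cholesky algorithm}

A \emph{truncation} of a matrix sets some of its smallest singular values to zero. The truncation
\emph{with threshold $t$} discards precisely the singular values that are $\le t$.

The $\H$-matrix multiplication descends the tree until one factor is a block of $P$. Accordingly,
we call a triple $(\tau',\sigma',\xi)$ of clusters on a common level $\ge1$ \emph{elementary} if
the father of $\xi$ is a neighbor of the fathers of $\tau'$ and $\sigma'$, and at least one of
$(\tau',\xi)$, $(\sigma',\xi)$ belongs to $P$. By (T1), the sets $\tau'\times\sigma'\times\xi$
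partition $\I^3$. Let $\CH$ denote the lower triangular factor being computed. The \emph{updates}
of a block $(\tau,\sigma)\in P$ are the matrices
\begin{equation}\label{eq:update}
-\bigl(\Pi_{\tau'}\CH\Pi_\xi\CH^T\Pi_{\sigma'}\bigr)\big|_{\tau\times\sigma},
\end{equation}
where $(\tau',\sigma',\xi)$ is elementary, $\tau'\times\sigma'$ meets $\tau\times\sigma$, and
$\xi\subset\sigma^<$.

\begin{algorithm}\label{alg}
The input is a symmetric matrix $\AH$. Run through the blocks $(\tau,\sigma)\in P$ on or below
the diagonal by increasing $\max\sigma$, taking the diagonal block first in case of a tie.
\begin{enumerate}[(a)]
\item Add up $\AH|_{\tau\times\sigma}$ and the updates of $(\tau,\sigma)$, in any order and with
any bracketing. If $(\tau,\sigma)\in P_\far$, each summand and each partial sum may be truncated
once, and the result of the last addition is truncated. Call the outcome $\bT_{\tau\sigma}$.
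\item If $\tau=\sigma$, let $\CH|_{\sigma\times\sigma}$ be the Cholesky factor of
$\bT_{\sigma\sigma}$. Otherwise, set
$\CH|_{\tau\times\sigma}:=\bT_{\tau\sigma}(\CH|_{\sigma\times\sigma})^{-T}$.
\end{enumerate}
The summands and sums in (a) that belong to far field blocks are called \emph{intermediate
matrices}. They are stored in factorized form. The algorithm \emph{breaks down} if some
$\bT_{\sigma\sigma}$ is not positive definite.
\end{algorithm}

\begin{remark}[the recursive formulation]
The recursive algorithm of \cite[Sec.~7.6]{Hac15} evaluates the products \eqref{eq:update} and
subtracts them from the blocks concerned, with a truncation after each addition. Products that
cover only part of a far field block are first collected in temporary matrices and merged.
This is Algorithm~\ref{alg} for one particular bracketing. Truncating only the complete sums, as
in the matrix product of \cite{DHM19}, is another instance. We neglect rounding errors and, as
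usual, count $O(mn\min\{m,n\})$ operations for the singular value decomposition of an
$m\times n$ matrix.
\end{remark}

\subsection{Bounds for the computed ranks}

Our main result concerns the algorithm with a single threshold for all truncations.

\begin{theorem}\label{th:main}
Let $\bA=\mathbf W^{\rm st}$ or $\bA=\mathbf V$, and let the cluster tree be obtained by geometric
bisection of a cube in general position. Fix $\theta>0$ and put $j:=\lfloor1/\theta\rfloor+1$.
There are $c,C>0$ with the following property. Let $0<\eps\le c\,h^{1+\theta}$, and let $\AH$ be
a symmetric matrix of blockwise rank $k$ with $\norm{\bA-\AH}\le\eps\norm{\bA}$. Then
Algorithm~\ref{alg} with threshold $\eps\norm{\bA}$ does not break down, and:
\begin{enumerate}[(i)]
\item $\norm{\bA-\CH\CH^T}\le C(\log N)^2\,\eps\,\norm{\bA}$.
\item The results of all truncations and all far field blocks of $\CH$ have rank at most
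\[
R:=C(\log N)^{2j+2}\bigl(k+|\log\eps|^4\bigr).
\]
\item The factor $\CH$ needs at most $CRN\log N$ units of storage and is computed from $\AH$ in
at most $CR^2N(\log N)^3$ operations.
\end{enumerate}
The constants depend only on $\Gamma$, $p$, $\alpha$, $Q$, $\eta$, $C_{\rm leaf}$, $\theta$, and the
shape regularity and quasiuniformity of $\mathcal T_h$.
\end{theorem}

Inputs with $k\lesssim|\log\eps|^3$ are provided by interpolation of the kernel, see, e.g.,
\cite{Hac15}. The inverse can be computed in the same arithmetic.

\begin{corollary}\label{cor:inverse}
Under the assumptions of Theorem~\ref{th:main}, with a possibly smaller $c$, let $\YH$ be
computed from $\CH\bY=\bI$ by forward substitution with threshold $\eps$, as described in
Section~\ref{sec:inverse}. Then $\YH^T\YH$ has blockwise rank $\lesssim(\log N)^5R$, is obtained
in $\lesssim R^2N(\log N)^{11}$ operations, and satisfies
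\[
\norm{\bA^{-1}-\YH^T\YH}\lesssim(\log N)^2\,h^{-1}\eps\,\norm{\bA^{-1}}.
\]
\end{corollary}

Beyond (T1)--(T3) and the existence results, the geometry enters through one number.

\begin{definition}[junction number]\label{def:junction}
The \emph{junction number} $J$ is the smallest integer such that every cluster $\xi$ can be
partitioned into at most $J$ descendants $\omega$, each of which is a leaf, or satisfies
$\xi^<\subset\omega^\far$, or satisfies $\xi^>\subset\omega^\far$.
\end{definition}

\begin{theorem}\label{th:abstract}
Let the cluster tree satisfy {\rm(T1)--(T3)}, and fix an integer $j\ge1$. There are constants
$C_0,C_1\ge1$, depending only on $\Csp$, $n_{\rm leaf}$, $\nu$, and $j$, with the following
property. Let $\bA=\bC\bC^T$ be symmetric positive definite with Cholesky factor $\bC$ and
spectral condition number $\kappa$, and let $\eps>0$ satisfy
\[
q:=C_0L^2\kappa\,\eps\le1/2 .
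\]
Assume that there are matrices $\AH=\AH^T$, $\bB$, $\bC'$ of blockwise rank $r\ge1$ with
\begin{equation}\label{eq:existence}
\norm{\bA-\AH}\le\eps\norm{\bA},\qquad
\norm{\bA^{-1}-\bB}\le\eps^3\norm{\bA^{-1}},\qquad
\norm{\bC-\bC'}\le\eps^3\norm{\bC}.
\end{equation}
Apply Algorithm~\ref{alg} to $\AH$ with truncations that discard only singular values
$\le\eps\norm{\bA}$. Then it does not break down,
$\norm{\bA-\CH\CH^T}\le C_0L^2\eps\norm{\bA}$, and every intermediate matrix $\bX$ satisfies
\begin{equation}\label{eq:feedback}
s_{R+1}(\bX)\le C_1L^3\,(q+\kappa q^j)\,\eps\norm{\bA},
\qquad R:=\lceil C_1L^2(LJ)^j\,r\rceil .
\end{equation}
\end{theorem}

The matrices $\bB$ and $\bC'$ only have to exist; the algorithm does not use them. The
right-hand side of \eqref{eq:feedback} is of second order in $\eps$. Thus, up to a matrix of rank
$R$, the effect of all earlier truncations lies far below the threshold once $\eps$ is small.

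\begin{remark}[variable thresholds]
By \eqref{eq:feedback}, the ranks remain bounded by $R$ if the threshold changes arbitrarily from
one truncation to the next, as long as it stays between the right-hand side of
\eqref{eq:feedback} and $\eps\norm{\bA}$. For the BEM matrices and $j=1$, the lower end of this
window is $\lesssim N(\log N)^5\eps^2\norm{\bA}$. This covers blockwise relative criteria whose
thresholds lie in the window.
\end{remark}

The next theorem shows that $J$ cannot be removed from \eqref{eq:feedback}.

\begin{theorem}\label{th:counter}
For every $n\ge3$, there is a cluster tree with $N=8^{n+1}$ and $L=n+2$ that satisfies
{\rm(T1)--(T3)} with $\Csp=30$, $n_{\rm leaf}=1$, $\nu=3$. On it, there are symmetric matrices
$\bA_t=\bA_0+t\bF$, with $\bA_0$ positive definite and at most four nonzero entries per row, such
that the following holds for fixed $n$ and all sufficiently small $t>0$.
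\begin{enumerate}[(i)]
\item With an absolute constant $r$, the matrix $\bA_t$ has blockwise rank $r$, and its inverse
and its Cholesky factor are within $O(t^4)$ of matrices of blockwise rank $r$.
\item Algorithm~\ref{alg}, applied to $\bA_t$ with threshold $t$ and with truncation of the
complete sums only, returns a far field block of rank $N^{1/3}/2$. On this block, the exact
Cholesky factor is $O(t^2)$.
\end{enumerate}
\end{theorem}

\begin{remark}[limitations]
For bisection of a three-dimensional volume, the proof of Lemma~\ref{lem:geometry} gives only
$J\lesssim N^{1/3}$. We do not know whether polylogarithmic rank bounds hold for FEM matrices in
three dimensions, or for surfaces and cubes that are not in general position. The arithmetic with
accumulated updates of \cite{Bor17} also truncates on inadmissible blocks and is not an instance
of Algorithm~\ref{alg}.
\end{remark}

\section{Structure of the truncation errors}\label{sec:errors}

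In this section and the next, the assumptions of Theorem~\ref{th:abstract} are in force. By
scaling, we assume $\norm{\bA}=1$.

\subsection{The backward error}

\begin{lemma}\label{lem:updates}
A block $(\tau,\sigma)\in P$ on or below the diagonal has $\lesssim L$ updates. Their sum is
$-(\CH\Pi_{\sigma^<}\CH^T)|_{\tau\times\sigma}$.
\end{lemma}

\begin{proof}
Let the elementary triple $(\tau',\sigma',\xi)$ meet $\tau\times\sigma\times\sigma^<$. For the
second claim, we have to show $\xi\subset\sigma^<$. Otherwise, $\xi$ is a proper ancestor of
$\sigma$. Then $\xi=\sigma'$, and $\tau'\sim\sigma'$ by (T1). As $\xi$ is not a leaf, neither
$(\tau',\xi)$ nor $(\sigma',\xi)$ is in $P$, which is a contradiction.

Let $\ell$ be the level of $\tau$. Each level $\ell'\le\ell+\nu$ contributes a bounded number of
updates by (T2). For a triple on a level $\ell'>\ell+\nu$, the fathers of $\tau'$ and $\sigma'$
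have a common neighbor, so that (T3) and (T1) give $\tau\sim\sigma$. This is impossible for a
block of $P$ on a level $\ell<L$.
\end{proof}

The following backward error estimate is of a familiar type, cf.\ \cite{HM22}. It fixes $C_0$.

\begin{lemma}\label{lem:backward}
The algorithm does not break down, and $\CH\CH^T=\AH+\bE$ with a symmetric matrix $\bE$. On a
block below the diagonal, $\bE$ is the sum of the truncation errors committed for this block. The
matrix $\bD:=\CH\CH^T-\bA$ satisfies
\begin{equation}\label{eq:D}
\norm{\bD}\le C_0L^2\eps=q/\kappa .
\end{equation}
\end{lemma}

\begin{proof}
At any stage of the algorithm, define a symmetric matrix $\bE$ by
\begin{equation}\label{eq:E}
\bE|_{\tau\times\sigma}:=\bT_{\tau\sigma}
-\bigl(\AH-\CH\Pi_{\sigma^<}\CH^T\bigr)\big|_{\tau\times\sigma}
\end{equation}
on the blocks treated so far, and by zero on the remaining blocks on or below the diagonal. By
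Lemma~\ref{lem:updates}, this block is a sum of $\lesssim L$ truncation errors, each of norm
$\le\eps$. On each level, a cluster occurs in at most $\Csp^2$ blocks as row or column cluster.
Summation over the levels gives $\norm{\bE}\lesssim L^2\eps$. We choose $C_0$ such that
$\eps+\norm{\bE}\le C_0L^2\eps$. Since the smallest eigenvalue of $\bA$ is $1/\kappa$, the matrix
$\AH+\bE$ is positive definite.

By step (b), $\CH\CH^T=\AH+\bE$ on the blocks treated so far. When a diagonal block
$(\sigma,\sigma)$ is reached, these cover $(\sigma^<\cup\sigma)\times\sigma^<$. Hence,
$\bT_{\sigma\sigma}$ is a Schur complement in a leading principal submatrix of $\AH+\bE$ and is
positive definite.
\end{proof}

\subsection{Causality}

We have no bound for the block ranks of $\bE$ at this point, since such a bound is essentially
what we want to prove. We will use a weaker property that can be verified directly. As in the
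theory of $\H^2$-matrices, \cite{Bor10}, it is convenient to measure ranks on entire far field
rows and columns.

\begin{definition}
For $\bM\in\R^{N\times N}$, let
\[
\rk\bM:=\max_\omega\,\max\bigl\{\rank\bM|_{\omega\times\omega^\far},\
\rank\bM|_{\omega^\far\times\omega}\bigr\},
\]
where $\omega$ runs through all clusters. We call $\bM$ \emph{$m$-causal} if
$\rank\bM|_{\xi^\far\times\omega}\le m$ for every cluster $\xi$ and every descendant $\omega$ of
$\xi$ with $\xi^<\subset\omega^\far$.
\end{definition}

By (T1) and (T2), every cluster $\omega$ has the following property:
\begin{equation}\label{eq:cover}
\parbox{0.85\textwidth}{$\omega^\far$ is the disjoint union of $\lesssim L$ clusters $\sigma$,
each of which forms a block $(\tau,\sigma)\in P_\far$ with an ancestor $\tau$ of $\omega$.}
\end{equation}
Hence, blockwise rank $r$ implies $\rk\bM\lesssim Lr$. Conversely, $\bM$ has blockwise rank
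$\rk\bM$. The quantity $\rk$ is subadditive, invariant under transposition, and not increased by
multiplication with coordinate projections. By \eqref{eq:monotone}, every matrix $\bM$ is
$(\rk\bM)$-causal.

\begin{lemma}\label{lem:causal}
The matrix $\bE$ is $(\rk\AH)$-causal.
\end{lemma}

\begin{proof}
Fix a cluster $\omega$. Let $U\subset\R^\omega$ be the range of $\AH|_{\omega\times\omega^\far}$,
and let $\rho$ be the largest initial segment of $\I$ contained in $\omega^\far$. We call a matrix
\emph{good} if its restriction to the rows $\omega$ has its range in $U$. Sums of good matrices
are good, and so are products $\bX\bM$ with good $\bX$. A truncation of $\bX$ is obtained by
multiplying $\bX$ from the right by an orthogonal projection. It therefore preserves goodness.

\emph{Step 1.} Let $(\tau,\sigma)\in P_\far$ lie below the diagonal with $\sigma^<\subset\rho$,
and assume that $\CH\Pi_{\sigma^<}$ is good. We claim: if $\tau$ is an ancestor of $\omega$, then
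$\bT_{\tau\sigma}$ and $\bE|_{\tau\times\sigma}$ are good; if $\sigma$ is an ancestor of $\omega$,
then $\bE|_{\sigma\times\tau}$ is good.

In the first case, $\AH|_{\tau\times\sigma}$ is good because $\sigma\subset\omega^\far$. Consider
an update with triple $(\tau',\sigma',\xi)$. If $\tau'$ were a proper descendant of $\omega$, then
(T1) would show that an ancestor of $\xi$ is a neighbor of $\omega$. This contradicts
$\xi\subset\sigma^<\subset\omega^\far$. Thus, $\tau'$ either contains $\omega$ or is disjoint from
it, and the update \eqref{eq:update} is good. It follows that all intermediate matrices of the
block are good, and by \eqref{eq:E} so is $\bE|_{\tau\times\sigma}$. In the second case, we apply
the same argument to the transposed matrices, with $\sigma'$ in place of $\tau'$.

\emph{Step 2.} We show by induction that the $i$-th column of $\CH$ is good for all $i\in\rho$.
By \eqref{eq:cover}, $i\in\sigma$ for a block $(\tau,\sigma)\in P_\far$ with an ancestor $\tau$ of
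$\omega$. Since $i<\min\omega$, this block lies below the diagonal. The indices in $\sigma^<$ are
smaller than $i$, so that Step~1 applies. Hence,
$\CH|_{\tau\times\sigma}=\bT_{\tau\sigma}(\CH|_{\sigma\times\sigma})^{-T}$ is good.

\emph{Step 3.} Let $\xi$ be an ancestor of $\omega$ with $\xi^<\subset\omega^\far$, that is,
$\xi^<\subset\rho$. By \eqref{eq:cover}, the set $\xi\times\xi^\far$ is covered by blocks
$(\tau,\sigma)\in P_\far$, on either side of the diagonal, with ancestors $\tau$ of $\xi$. The
indices that precede both $\tau$ and $\sigma$ lie in $\xi^<\subset\rho$. By Steps~1 and~2, each
$\bE|_{\tau\times\sigma}$ is good. Therefore,
$\rank\bE|_{\omega\times\xi^\far}\le\dim U\le\rk\AH$, and the symmetry of $\bE$ gives the claim.
\end{proof}

We call $\rho\subset\I$ a \emph{front} if it is an initial segment and a union of leaves, and we
write $\rho^c:=\I\setminus\rho$. Part (ii) of the next lemma is the key step. It says that a
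causal matrix behaves like an $\H$-matrix when it is multiplied by a matrix that maps later
unknowns to earlier ones.

\begin{lemma}\label{lem:product}
\begin{enumerate}[(i)]
\item For all $\bM,\bH\in\R^{N\times N}$, we have $\rk(\bM\bH)\lesssim\rk\bM+\rk\bH+1$.
\item If $\bM$ is $m$-causal and $\bH=\Pi_\rho\bH\Pi_{\rho^c}$ for a front $\rho$, then
$\rk(\bM\bH)\lesssim LJ\,(m+\rk\bH+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clusters on levels $>L-\nu$ have bounded cardinality, so it suffices to consider a cluster $\omega$
on a level $\ell\le L-\nu$. Let $\mathcal D$ be the set of its descendants on level $\ell+\nu$, let
$\mathcal N$ be the set of all their neighbors, and put
$\omega^\circ:=\I\setminus\bigcup_{\xi\in\mathcal N}\xi$. Both families have bounded cardinality.
By definition and by (T3), respectively,
\[
\omega^\circ\subset(\omega')^\far\quad(\omega'\in\mathcal D),\qquad
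\omega^\far\subset\xi^\far\quad(\xi\in\mathcal N).
\]
Splitting the inner summation index, we get
\begin{align}
\Pi_\omega\bM\bH\Pi_{\omega^\far}
&=\sum_{\xi\in\mathcal N}\Pi_\omega\bM\,(\Pi_\xi\bH\Pi_{\omega^\far})
+\sum_{\omega'\in\mathcal D}(\Pi_{\omega'}\bM\Pi_{\omega^\circ})\,\bH\Pi_{\omega^\far},
\label{eq:rows}\\
\Pi_{\omega^\far}\bM\bH\Pi_\omega
&=\sum_{\omega'\in\mathcal D}\Pi_{\omega^\far}\bM\,(\Pi_{\omega^\circ}\bH\Pi_{\omega'})
+\sum_{\xi\in\mathcal N}(\Pi_{\omega^\far}\bM\Pi_\xi)\,\bH\Pi_\omega .
\label{eq:cols}
\end{align}
Each bracket has rank at most $\rk\bH$ or $\rk\bM$, which proves (i). For (ii), only the second
sums in \eqref{eq:rows} and \eqref{eq:cols} need a new estimate. Put
$m':=\max\{m,\rk\bH,n_{\rm leaf}\}$.

\emph{Step 1.} For every cluster $\xi\subset\rho$, we claim
\begin{equation}\label{eq:junction}
\rank(\Pi_{\xi^\far}\bM\Pi_\xi\bH)\le Jm' .
\end{equation}
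Partition $\xi$ into at most $J$ clusters $\zeta$ as in Definition~\ref{def:junction}, and consider
$\Pi_{\xi^\far}\bM\Pi_\zeta\bH$. If $\zeta$ is a leaf, its rank is at most $n_{\rm leaf}$. If
$\xi^<\subset\zeta^\far$, its rank is at most $m$ by causality. If $\xi^>\subset\zeta^\far$, then
$\rho^c\subset\zeta^\far$, and $\Pi_\zeta\bH=\Pi_\zeta\bH\Pi_{\zeta^\far}$ has rank at most
$\rk\bH$.

\emph{Step 2.} Let $S$ be a disjoint union of $\lesssim L$ clusters $\xi_i$, and let
$S'\subset\bigcap_i\xi_i^\far$. At most one $\xi_i$ meets both $\rho$ and $\rho^c$, and its
intersection with $\rho$ is a disjoint union of at most $\Csp L$ of its descendants. With
\eqref{eq:monotone}, the set $S\cap\rho$ is thus a disjoint union of $\lesssim L$ clusters
$\xi\subset\rho$ with $S'\subset\xi^\far$. Since $\Pi_S\bH=\Pi_{S\cap\rho}\bH$, estimate
\eqref{eq:junction} yields
\begin{equation}\label{eq:union}
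\rank(\Pi_{S'}\bM\Pi_S\bH)\lesssim LJm' .
\end{equation}

\emph{Step 3.} For the second sum in \eqref{eq:cols}, we use \eqref{eq:union} with $S=\xi$ and
$S'=\omega^\far$. For the second sum in \eqref{eq:rows}, we use it with $S=(\omega')^\far$,
$S'=\omega'$, and $\Pi_{\omega^\circ}\bH$ in place of $\bH$. This choice of $S$ and $S'$ is
permitted by \eqref{eq:cover}.
\end{proof}

\section{Approximation of the computed Schur complements}\label{sec:schur}

The elimination of a front $\rho$ subtracts $\CH\Pi_\rho\CH^T$ from the remaining matrix. We show
that the far field blocks of this correction have low rank up to an error of second order.

\begin{proposition}\label{prop:schur}
There is an integer $R_0\lesssim L(LJ)^jr$ such that, for every front $\rho$ and every
$(\tau,\sigma)\in P_\far$ with $\tau,\sigma\subset\rho^c$,
\[
s_{R_0+1}\bigl((\CH\Pi_\rho\CH^T)|_{\tau\times\sigma}\bigr)\lesssim L^2(q+\kappa q^j)\,\eps .
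\]
\end{proposition}

\begin{proof}
\emph{Step 1 (expansion).} Let $\widetilde\bA:=\CH\CH^T=\bA+\bD$. Let $\bG$ and $\widetilde\bG$ be
the inverses of $\bA|_{\rho\times\rho}$ and $\widetilde\bA|_{\rho\times\rho}$, extended by zero.
Since $\rho$ is an initial segment and the factors are lower triangular,
\begin{equation}\label{eq:G}
\bG=\bC^{-T}\Pi_\rho\bC^{-1}=\bA^{-1}\bC\Pi_\rho\bC^T\bA^{-1},\qquad
\widetilde\bG=\CH^{-T}\Pi_\rho\CH^{-1}.
\end{equation}
In particular, $\CH\Pi_\rho\CH^T=\widetilde\bA\widetilde\bG\widetilde\bA$. Moreover,
$\norm{\bG}\le\kappa$ and $\norm{\bG\bA}=\norm{\bC^{-T}\Pi_\rho\bC^T}\le\sqrt\kappa$. By
\eqref{eq:D}, we have $\norm{\bG\bD}\le q\le1/2$, so that
$\widetilde\bG=\sum_{i\ge0}(-\bG\bD)^i\bG$ and $\norm{\widetilde\bG}\le2\kappa$. Define
\[
\bH_0:=\bG\bA\Pi_{\rho^c},\qquad \bH_{i+1}:=-\bG\bD\bH_i .
\]
Then $\norm{\bH_i}\le\sqrt\kappa\,q^i$ and $\widetilde\bG\bA\Pi_{\rho^c}=\sum_{i\ge0}\bH_i$, as well
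as $\Pi_{\rho^c}\bA\bH_{i+1}=-\bH_0^T\bD\bH_i$. Multiplying out
$(\bA+\bD)\widetilde\bG(\bA+\bD)$, we obtain on $\rho^c\times\rho^c$
\begin{equation}\label{eq:expansion}
\CH\Pi_\rho\CH^T=\bA\bH_0
+\sum_{i\ge0}\Bigl(\bD\bH_i+(\bD\bH_i)^T-\bH_0^T\bD\bH_i\Bigr)+\bD\widetilde\bG\bD .
\end{equation}
Let $\mathbf S$ be the sum of $\bA\bH_0$ and the terms with $i<j$. The remaining terms have total
norm at most
\begin{equation}\label{eq:tail}
(6\kappa q^j+2q)\norm{\bD}\lesssim L^2(q+\kappa q^j)\,\eps .
\end{equation}

\emph{Step 2 (insertion of the approximants).} With the matrices from \eqref{eq:existence}, put
\[
\bA':=\bC'\bC'^T,\qquad
\bG':=\Pi_\rho\bB\bC'\Pi_\rho\bC'^T\bB\Pi_\rho,\qquad
\bD':=\widetilde\bA-\bA'=(\AH-\bA')+\bE .
\]
From \eqref{eq:existence} and \eqref{eq:G}, we get
\[
\norm{\bA-\bA'}=\norm{\bD-\bD'}\lesssim\eps^3,\qquad
\norm{\bG-\bG'}\lesssim\kappa^2\eps^3 .
\]
As $\kappa\eps\le1$, the matrices $\bA$, $\bG$, $\bD$ and their primed counterparts have norms
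$\lesssim1$, $\lesssim\kappa$, and $\lesssim1/\kappa$, respectively. Define $\bH_i'$ and
$\mathbf S'$ like $\bH_i$ and $\mathbf S$, but with the primed matrices. Every term of $\mathbf S$
is a product of boundedly many factors, in which $\bG$ occurs at most once more often than $\bD$.
Exchanging one factor at a time, we find
\begin{equation}\label{eq:exchange}
\norm{\mathbf S-\mathbf S'}\lesssim\kappa^2\eps^3\le q\,\eps .
\end{equation}

\emph{Step 3 (ranks).} Lemma~\ref{lem:product}\,(i) shows
$\rk\bA'+\rk\bG'+\rk\bH_0'\lesssim Lr$. By Lemma~\ref{lem:causal}, the matrix $\bD'$ is $m$-causal
with $m\lesssim Lr$. All $\bH_i'$ satisfy $\bH_i'=\Pi_\rho\bH_i'\Pi_{\rho^c}$. Hence, parts (ii)
and (i) of Lemma~\ref{lem:product} give
\[
\rk(\bD'\bH_i')\lesssim LJ\,(Lr+\rk\bH_i'),\qquad
\rk\bH_{i+1}'\lesssim Lr+\rk(\bD'\bH_i').
\]
By induction, $\rk(\bD'\bH_i')\lesssim(LJ)^{i+1}Lr$ for $i<j$. A further application of
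Lemma~\ref{lem:product}\,(i) yields $\rk\mathbf S'\lesssim(LJ)^jLr$, which bounds the rank of
$\mathbf S'|_{\tau\times\sigma}$. The claim follows from
\eqref{eq:expansion}--\eqref{eq:exchange}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:abstract}]
In view of Lemma~\ref{lem:backward}, it remains to show \eqref{eq:feedback}. Let
$(\tau,\sigma)\in P_\far$ lie below the diagonal, and consider an update \eqref{eq:update}. We have
$\Pi_\xi=\Pi_{\xi^<\cup\xi}-\Pi_{\xi^<}$, and both $\xi^<\cup\xi$ and $\xi^<$ are fronts disjoint
from $\tau\cup\sigma$. By Proposition~\ref{prop:schur}, the update is within a distance
$\beta\lesssim L^2(q+\kappa q^j)\eps$ of a matrix of rank $2R_0$.

A truncation increases no singular value, and
$s_{a+b+1}(\bX+\bX')\le s_{a+1}(\bX)+s_{b+1}(\bX')$. Each summand in step (a) of the algorithm is
used once. By induction over the bracketing, an intermediate matrix $\bX$ that is built from $n$
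updates satisfies $s_{r'+2nR_0+1}(\bX)\le n\beta$. Here, $r'=r$ if $\AH|_{\tau\times\sigma}$ is
among its summands, and $r'=0$ otherwise. Since $n\lesssim L$ by Lemma~\ref{lem:updates}, this
is \eqref{eq:feedback}.
\end{proof}

\section{Application to BEM matrices}\label{sec:bem}

\subsection{The Cholesky factor}

\begin{lemma}\label{lem:geometry}
Geometric bisection satisfies {\rm(T1)--(T3)} with constants independent of $h$, and
$L\simeq\log N$. If the cube is in general position, then $J\lesssim L$.
\end{lemma}

\begin{proof}
Property (T1) holds because the boxes are nested and $d_\ell$ decreases. The boxes on a level
form a grid with side lengths between $d_\ell/3$ and $d_\ell$. Together with $d_L\simeq h$, this
gives (T2) and $L\simeq\log N$. If $\omega\sim\omega'\sim\omega''$ on level $\ell$, then
$\eta\dist(Q_\omega,Q_{\omega''})<(2+\eta)d_\ell$. Hence, (T3) holds as soon as
$d_{\ell-\nu}\ge(2+\eta)d_\ell$ for all $\ell$.

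Fix a cluster $\xi$ on level $\ell$. Call a descendant $\omega$ of $\xi$ \emph{critical} if one of
its neighbors meets $\xi^<$ and one meets $\xi^>$. We claim that each level $\ell'\ge\ell$ carries
$\lesssim1$ critical clusters. Put $s:=(1+1/\eta)d_{\ell'}$. If $2s\ge d_\ell/3$, then
$\ell'-\ell$ is bounded and the claim is trivial. Otherwise, let $\omega$ be critical and take a
point $x\in Q_\omega\cap\Gamma$. The ball of radius $s$ about $x$ meets three different boxes of
level $\ell$, namely $Q_\xi$ and the boxes of an earlier and a later cluster. The ball meets at
most one grid plane of level $\ell$ in each direction, so it must meet planes of two different
directions. Both planes bound $Q_\xi$. Therefore, $x$ is within $\sqrt2\,s$ of one of the twelve
lines that contain an edge of $Q_\xi$.

By general position, each of these lines crosses the plane of each face of $\Gamma$ in one point,
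at an angle bounded below in terms of $\Gamma$ and $Q$. Thus, $x$ is within a distance
$\lesssim d_{\ell'}$ of one of boundedly many points, and the claim follows.

Starting from $\xi$, we replace each critical cluster that is not a leaf by its sons, until none
is left. The result is a partition of $\xi$ into $\lesssim L$ clusters of the kinds permitted in
Definition~\ref{def:junction}.
\end{proof}

The assumption \eqref{eq:existence} is supplied by the existence theorems of Faustmann, Melenk,
and Praetorius. In their terminology, a pair $(\tau,\sigma)$ is $\eta'$-admissible if the supports
of the corresponding basis functions lie in cubes $B_\tau$, $B_\sigma$ with
$\min\{\operatorname{diam}B_\tau,\operatorname{diam}B_\sigma\}\le\eta'\dist(B_\tau,B_\sigma)$. We
quote their results with the algebraic prefactors rounded up.

\begin{proposition}[{\cite[Cor.~5.1, Thm.~6.1]{FMP17}, \cite[Thms.~2.7, 2.11]{FMP16}}]
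\label{prop:FMP}
Let $\bA=\mathbf W^{\rm st}$ or $\bA=\mathbf V$, and fix $\eta'>0$. Consider a partition of
$\I\times\I$ based on a binary cluster tree, with depth and sparsity constant $\lesssim\log N$.
Let $\bC$ be the Cholesky factor of $\bA$ in the ordering of the tree. There is $b>0$ such that for
every $r\ge4$ there are matrices $\bB$ and $\bC'$, of rank at most $r$ on all $\eta'$-admissible
blocks of the partition, with
\[
\frac{\norm{\bA^{-1}-\bB}}{\norm{\bA^{-1}}}+\frac{\norm{\bC-\bC'}}{\norm{\bC}}
\lesssim N^3e^{-br^{1/4}} .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Proof of (i) and (ii).} The boxes of a block $(\tau,\sigma)\in P_\far$ on level $\ell$ do not
touch. They are therefore separated in one direction by a gap of at least $d_\ell/3$. The supports
of the basis functions extend at most $h\le d_\ell/12$ beyond the boxes. Hence, they lie in two
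cubes of side length $7d_\ell/6$ at distance $\ge d_\ell/6$, and the block is $13$-admissible.
Identifying every cluster that has a single son with that son gives a binary tree, to which
Proposition~\ref{prop:FMP} applies. For small $c$, we have $\eps\le1/2$ and
$N\lesssim\eps^{-2}$. Thus, \eqref{eq:existence} holds with $r\simeq k+|\log\eps|^4$.

From $\kappa\lesssim h^{-1}$, we get $q\lesssim cL^2h^\theta$. Since $j\theta>1$, it follows for
$c\le1$ that
\[
L^3(q+\kappa q^j)\lesssim c\,\bigl(L^5h^\theta+L^{2j+3}h^{j\theta-1}\bigr)\lesssim c .
\]
We choose $c$ so small that $q\le1/2$ and $C_1L^3(q+\kappa q^j)\le1$. Then
Theorem~\ref{th:abstract} gives (i). Together with Lemma~\ref{lem:geometry}, it also shows that
every intermediate matrix has $\lesssim L^{2j+2}r$ singular values above the threshold. This
proves (ii), because step (b) of the algorithm does not change the rank.

\emph{Proof of (iii).} By (T2), $\sum_{(\tau,\sigma)\in P}(|\tau|+|\sigma|)\lesssim LN$, which gives
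the storage bound. The product for an elementary triple is computed once, by applying one factor to
$\lesssim R$ vectors. This takes $\lesssim LR^2(|\tau'|+|\sigma'|+|\xi|)$ operations. Each cluster
occurs in boundedly many elementary triples, so that all products cost $\lesssim L^2R^2N$. In step
(a), each summand and each result of a truncation has rank $\lesssim R$ and is passed to at most
one further truncation. The truncations for a block thus act on $\lesssim LR$ columns in total and
cost $\lesssim(LR)^2(|\tau|+|\sigma|)$. Step (b) consists of $\lesssim R$ triangular solves and
costs $\lesssim LR^2|\sigma|$. Summation over the blocks completes the proof.
\end{proof}

\subsection{The inverse}\label{sec:inverse}

The forward substitution computes a lower triangular matrix $\YH$. It runs through the blocks
$(\tau,\sigma)\in P$ on or below the diagonal by increasing $\max\tau$. As in step (a) of
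Algorithm~\ref{alg}, but with threshold $\eps$, it forms the sum $\bT_{\tau\sigma}$ of
$\bI|_{\tau\times\sigma}$ and the updates
\[
-\bigl(\Pi_{\tau'}\CH\Pi_\xi\YH\Pi_{\sigma'}\bigr)\big|_{\tau\times\sigma}.
\]
Here, $(\tau',\sigma',\xi)$ is elementary, $\tau'\times\sigma'$ meets $\tau\times\sigma$, and
$\xi\subset\tau^<$. It then sets
$\YH|_{\tau\times\sigma}:=(\CH|_{\tau\times\tau})^{-1}\bT_{\tau\sigma}$.

\begin{proof}[Proof of Corollary~\ref{cor:inverse}]
We scale to $\norm{\bA}=1$ and use the notation of Section~\ref{sec:schur}. The proof of
Lemma~\ref{lem:updates} applies with $\tau$ and $\sigma$ interchanged. As in
Lemma~\ref{lem:backward}, we get $\CH\YH=\bI+\widehat\bE$, where $\widehat\bE$ collects the
truncation errors and $\norm{\widehat\bE}\lesssim L^2\eps\le1$. The error bound follows from
$\YH^T\YH=(\bI+\widehat\bE)^T\widetilde\bA^{-1}(\bI+\widehat\bE)$ and
$\norm{\widetilde\bA^{-1}-\bA^{-1}}\le2q\norm{\bA^{-1}}$.

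Next, $\widehat\bE^T$ is $(\rk\CH)$-causal. Indeed, let $\omega$ be a descendant of a cluster
$\xi_0$ with $\xi_0^<\subset\omega^\far$. The blocks $(\tau,\sigma)$ that cover
$\xi_0\times\xi_0^\far$ have $\tau^<\subset\omega^\far$. As in Step~1 of the proof of
Lemma~\ref{lem:causal}, the cluster $\tau'$ of each of their updates contains $\omega$ or is
disjoint from it. Restricted to the rows $\omega$, the updates therefore have their range in that
of $\CH|_{\omega\times\omega^\far}$, and so do the truncation errors.

For a front $\rho$, identity \eqref{eq:G} gives
\[
\Pi_{\rho^c}\CH\Pi_\rho\YH=\bH^T(\bI+\widehat\bE),\qquad
\bH:=\widetilde\bG\widetilde\bA\Pi_{\rho^c}
=\sum_{i\ge0}(-\bG\bD)^i\bG\widetilde\bA\Pi_{\rho^c}.
\]
Since $\kappa\lesssim\eps^{-1/(1+\theta)}$ and $L\lesssim|\log\eps|$, there is an integer $j'$,
depending only on $\theta$, with $q^{j'}\lesssim\eps^3$. Let $\bH'$ be the sum of the terms with
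$i<j'$, with $\bG'$ and $\bD'$ in place of $\bG$ and $\bD$. As in \eqref{eq:exchange}, we obtain
$\norm{\bH-\bH'}\lesssim\kappa^2\eps^3$. Theorem~\ref{th:main} and Lemma~\ref{lem:product}\,(i) show
that $\CH$, $\widetilde\bA$, $\bD'$, and $\bH'$ all have $\rk\lesssim LR$. By
Lemma~\ref{lem:product}\,(ii),
\[
\rk\bigl((\bI+\widehat\bE)^T\bH'\bigr)\lesssim L^2JR\lesssim L^3R .
\]
As in the proof of Theorem~\ref{th:abstract}, every intermediate matrix is thus within a distance
$\lesssim L\kappa^2\eps^3\le q\eps$ of a matrix of rank $\lesssim L^4R$. For small $c$, this
distance is at most $\eps$, so that all truncations return ranks $\lesssim L^4R$. Finally,
$\YH^T\YH$ is formed without truncation. Each of its far field blocks is a sum of $\lesssim L$
elementary products and has rank $\lesssim L^5R$. The operations are counted as in
Theorem~\ref{th:main}\,(iii), with $L^4R$ in place of $R$.
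\end{proof}

\section{An example of rank growth}\label{sec:counter}

The example exploits that a truncation can create an entry where the block had none. The
elimination carries this entry into a larger block, where the process repeats. We first build a
matrix for which one spurious singular value climbs in this way from the leaves to the top of
the tree. We then take many copies of it.

\begin{proof}[Proof of Theorem~\ref{th:counter}]
\emph{Step 1 (the tree for one copy).} The \emph{height} of a cluster is $L$ minus its level. A
cluster is \emph{binary} if it is the root of a complete binary tree with one index per leaf. A
\emph{cell} $(\Sigma,\tau)$ of generation $i$ consists of a cluster $\Sigma$ of height $i+1$, whose
last son $\sigma$ is binary, and a binary cluster $\tau$ of height $i$ that comes after $\Sigma$.
For $i=0$, the only son of $\Sigma$ is $\sigma$. For $i\ge1$, its sons are
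$\Sigma_1,\dots,\Sigma_4,\sigma$, in this order, and
\[
(\Sigma_1,\tau_1),\quad(\Sigma_2,\tau_2),\quad(\Sigma_3,\sigma_1),\quad(\Sigma_4,\sigma_2)
\]
are cells of generation $i-1$, the \emph{subcells}. Here, $\tau_1,\tau_2$ and $\sigma_1,\sigma_2$
are the sons of $\tau$ and $\sigma$, in their order. The subcells partition the $2\cdot4^i$ indices
of $\Sigma\cup\tau$. Our tree consists of one cell $(\Sigma,\tau)$ of generation $n$. The sons of
the root are $\Sigma$ and a cluster whose only son is $\tau$.

The \emph{terminals} of a cell are $\min\tau$ and $\min\sigma$. For $i\ge1$, let $p_a$ be the first
index of the last son of $\Sigma_a$. Two of the eight terminals of the subcells are the terminals
of the cell. We group the other six into the \emph{knots}
\[
\{p_1,p_2,\min\sigma_2\},\qquad\{p_3,p_4,\min\tau_2\}.
\]
The knots of all cells are pairwise disjoint.

\emph{Step 2 (neighbors).} Join the two indices of each cell of generation $0$ by an edge of length
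one, and contract each knot to a vertex. Let $d$ be the distance in this graph, which is a variant
of the graphs of Laakso, \cite{Laa02}. Within a cell, the first subcell leads from $\min\tau$ to the
first knot. The second and the fourth subcell join the two knots, and the third leads from the
second knot to $\min\sigma$. Thus, the graph arises by replacing each edge $n$ times by a path of
three edges whose middle edge is doubled. A cell of generation $i$ has diameter $3^i$, its
terminals have distance $3^i$, and it is attached to the rest of the graph only at its terminals.

For clusters of height $i$, we define
\[
\omega\sim\omega'\quad:\Longleftrightarrow\quad d(\omega,\omega')<3^{i-2}.
\]
Then (T1) is clear. For $i\le n$, each cell of generation $i$ is a union of at most six clusters of
height $i$ and touches at most four other cells of this generation. This gives (T2) with
$\Csp=30$. Clusters of height $i$ have diameter at most $3^i$, and $2\cdot3^{i-2}+3^i<3^{i+1}$.
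This gives (T3) with $\nu=3$.

Consider a cell of generation $i$. We have $d(\tau,\min\sigma)\ge3^{i-1}$. This is clear for $i=0$.
For $i\ge1$, a connecting path crosses the third subcell or passes through both terminals. Now let
$i\ge1$. A path from $\tau$ to $\sigma$ passes through both terminals, or it contains a path between
one of the pairs $(\tau_1,p_1)$, $(\tau_2,p_2)$, $(\sigma_1,p_3)$, $(\sigma_2,p_4)$. The previous
bound, applied to the subcells, yields $d(\tau,\sigma)\ge3^{i-2}$. The fathers of $\tau$ and
$\sigma$ both meet the second knot. Hence, $(\tau,\sigma)\in P_\far$ for every cell of generation
$i\ge1$. In a cell of generation $1$, we have $\Sigma_a=\{p_a\}$. The pairs $(\tau,\Sigma_1)$,
$(\tau,\Sigma_2)$, $(\sigma,\Sigma_3)$, $(\sigma,\Sigma_4)$ have distance one, and their fathers
have distance zero. They are therefore far field blocks with a single column, which we call
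\emph{seed blocks}.

\emph{Step 3 (the matrix).} Define vectors $w_i\in\R^{2^i}$ with positive entries by $w_0:=2$ and
\[
u_i:=\frac{1}{\sqrt2\,\norm{w_{i-1}}}\begin{pmatrix}w_{i-1}\\w_{i-1}\end{pmatrix},\qquad
w_i:=u_i+e_i,\qquad
\mu_i:=\frac{\sqrt2}{(w_{i-1})_1\norm{w_{i-1}}},
\]
where $e_i\in\R^{2^i}$ is the coordinate vector at position $2^{i-1}+1$. For each cell of generation
$i\ge1$, let $\bM$ have the entry $\mu_i$ at the positions
\[
(\min\sigma_2,p_1),\quad(\min\sigma_2,p_2),\quad(\min\tau_2,p_3),\quad(\min\tau_2,p_4),
\]
and let $\bM$ vanish otherwise. It is strictly lower triangular and has at most one nonzero entry
per column. In particular, $\bM\Pi_\rho\bM^T$ is diagonal for every index set $\rho$. Let $\bF$ be
twice the adjacency matrix of the edges in Step~2, before contraction, and put
\[
\bA_t:=(\bI-\bM)(\bI-\bM)^T+t\bF .
\]
Each row has at most four nonzero entries. The matrix $\bA_0$ is positive definite, couples only
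indices in a common knot, and vanishes on the far field.

Let $\bY$ equal $\frac12w_iw_i^T$ on $\tau\times\sigma$ for every cell of generation $i\ge0$, and
let it vanish elsewhere. We show by induction along the algorithm that
\begin{equation}\label{eq:firstorder}
\CH=\bI-\bM+t\bY+o(t)\qquad\text{as }t\to0 .
\end{equation}
Consider a block $(\tau',\sigma')$, and put $\rho:=(\sigma')^<$. By the induction hypothesis, the
complete sum in step (a) equals its value for $t=0$, which is zero on the far field, plus
$t\bX+o(t)$, where
\[
\bX=\bigl(\bF+\bY\Pi_\rho\bM^T+\bM\Pi_\rho\bY^T\bigr)\big|_{\tau'\times\sigma'} .
\]
In a cell of generation $i\ge1$, the column $p_a$ of $\bY$ equals $\frac12(w_{i-1})_1w_{i-1}$ on
$\tau_1$, $\tau_2$, $\sigma_1$, or $\sigma_2$, respectively, and it vanishes elsewhere. These four
columns precede $\sigma$, and they contribute only to $\tau\times\sigma$ and its transpose. By the
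choice of $\mu_i$, we obtain on the block $(\tau,\sigma)$
\[
\bX=u_ie_i^T+e_iu_i^T=\tfrac12w_iw_i^T-\tfrac12(u_i-e_i)(u_i-e_i)^T .
\]
On a seed block, $\bX$ has a single nonzero entry, equal to $2$. On all other blocks, $\bX=0$.

The vectors $u_i\pm e_i$ are orthogonal, so that the nonzero singular values of the matrix above
are $1\pm u_i^Te_i$, with $0<u_i^Te_i<1$. Its truncation with threshold $1$ is
$\frac12w_iw_i^T$. This truncation is continuous at every matrix that does not have the singular
value $1$. On each far field block, we thus get
$\bT_{\tau'\sigma'}=t\bY|_{\tau'\times\sigma'}+o(t)$. Where the leading term is nonzero, we have
$\bM|_{\sigma'\times\sigma'}=0$, so that step (b) changes only the $o(t)$ term. On the remaining
blocks, $\bX=0$ shows that $\CH$ differs from $\bI-\bM$ by $o(t)$. This proves
\eqref{eq:firstorder}. It also shows that the block of the cell of generation $n$ has rank exactly
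one for small $t$.

\emph{Step 4 (copies).} Take $2^L$ copies of the index set, so that
$N=2\cdot4^n\cdot2^{n+2}=8^{n+1}$. The new clusters of height $i$ are the sets $\omega\times\zeta$,
where $\omega$ is an old cluster of height $i$ and $\zeta\subset\{1,\dots,2^L\}$ is a dyadic
interval of length $2^i$. Sons are ordered lexicographically, and the indices are numbered along
the tree. We let $\omega\times\zeta\sim\omega'\times\zeta'$ if $\omega\sim\omega'$ and
$\zeta=\zeta'$. Then (T1)--(T3) hold with the same constants. The new matrix is
$\bA_t\otimes\bI$.

Each copy inherits the old ordering and the old partition, and truncation with a threshold acts on
each summand of a direct sum separately. Hence, the algorithm returns $\CH\otimes\bI$. The blocks
$(\tau\times\zeta,\sigma\times\zeta)$ of the cell of generation $n$ have rank
$|\zeta|=2^n=N^{1/3}/2$.

It remains to consider the exact inverse and the exact factor. For one copy, write
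$\bA_t=(\bI-\bM)(\bI+t\bF')(\bI-\bM)^T$. The matrices $(\bI-\bM)^{\pm1}$ couple only indices at
distance zero, and $\bF'$ couples only indices at distance at most one. The Cholesky factor
$\bI+\sum_{a\ge1}t^a\bC_a$ of $\bI+t\bF'$ is analytic near $t=0$, with
\[
\bC_1+\bC_1^T=\bF',\qquad \bC_a+\bC_a^T=-\sum_{0<b<a}\bC_b\bC_{a-b}^T\quad(a\ge2).
\]
Therefore, the coefficient of $t^a$ in the Cholesky factor of $\bA_t$ couples only indices at
distance at most $a$. By the Neumann series, the same holds for $\bA_t^{-1}$. Two indices of one copy
at distance at most $3$ can lie in a far field block only if its height is at most $3$, and such
blocks have bounded size. The Taylor polynomials of degree three thus prove (i). Finally, the cell
of generation $n$ has $d(\tau,\sigma)\ge3^{n-2}\ge3$, so that the exact factor is $O(t^2)$ on its
blocks.
\end{proof}

\end{document}
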